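\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{Example}

\newcommand{\Zobs}{Z^{\mathrm{obs}}}
\newcommand{\Yobs}{Y^{\mathrm{obs}}}
\newcommand{\Tobs}{T^{\mathrm{obs}}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Zdom}{\mathbb{Z}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Hf}{H_0^{\Fset}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\why}[1]{\text{\footnotesize [#1]}}

\title{A Direct Approach to the Size and Power of\\ Biclique Randomization Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The biclique test of Puelz, Basse, Feller and Toulis detects spillovers by
comparing only those assignments under which the null hypothesis fixes the
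outcomes of a chosen group of units. Their main theorem says that the test has
size exactly $\alpha$. This needs a correction for ties: with the strict
inequality in their p-value, the size always exceeds $\alpha$. In this paper, we
prove the corrected theorem from the definitions, for any design and any biclique
decomposition and restricted statistics fixed in advance. The size equals $\alpha$
when ties are randomized, and is at most $\alpha$ when they are counted in full.
All three statements come from one classical partition of the unit interval, with
no appeal to a general theory of conditional tests. We also replace the five lemmas
behind their power bound by a union bound and Hoeffding's inequality. In their
i.i.d.\ location-shift model, and under the smoothness that their proof uses, the
error for a biclique with $m$ assignments improves from $O(m^{-1/2+\delta})$ to
$O(\sqrt{\log m/m})$. An example shows that the smoothness cannot simply be dropped.
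\end{abstract}

\section{Introduction}

A randomization test asks how unusual the observed statistic is among the values
that other assignments would have produced. When one unit's treatment can affect
another unit, a hypothesis such as ``no spillover onto untreated units'' does not
determine all of these values. The usual remedy is to keep only some units and some
assignments \citep{aronow2012,athey2018,basse2019}. \citet{puelz2022} turned this
choice into a search for bicliques in a bipartite graph. Their main result, Theorem~2
of that paper, concerns the size of the resulting test, and their Theorem~3 bounds
its power.\footnote{Statements and numbering refer to the arXiv version of May 2021.}

The existing treatments of the main result pass through a general theory, either of
conditioning mechanisms \citep{basse2019} or of partitions and imputability mappings
\citep{zhang2023}. They also differ in what they conclude. \citet{puelz2022} count
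the assignments with a strictly larger statistic and assert that the size equals
$\alpha$. \citet{yanagi2022} and \citet{zhang2023} count ties as well, and assert
that the size is at most $\alpha$.

In this paper, we compute the null distribution of the p-value directly. Within a
biclique, the strict and the weak p-value are the endpoints of an interval. The
possible intervals tile $[0,1]$, and each one is observed with probability equal to
its length. This is the classical picture behind randomized p-values
\citep{ruschendorf2009,gurevich2017}, and once the focal outcomes are seen to be
constant, nothing else is needed.

The direct route has two advantages. First, it takes two paragraphs and quotes no
earlier result. Second, one calculation settles all three conventions for ties. It
gives the equality when ties are randomized and the inequality when they are counted.
It also shows that the equality for the strict p-value, as printed in
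\citet{puelz2022}, is false. We therefore prove their theorem with the p-value
corrected, and with no added assumption on the design, the outcomes or the interference.

The power bound can be shortened too. The original proof tracks a random sample
quantile through five lemmas. We compare the observed statistic and the reference
sample with one nonrandom threshold. In the same i.i.d.\ location-shift model this
gives a smaller error term, provided the null distribution function is Lipschitz and
has a positive derivative at the critical value. The original proof uses both
conditions, although its statement omits them.

Section~\ref{sec:setup} fixes notation and reviews earlier proofs.
Section~\ref{sec:test} states the main theorem and compares our argument with them.
Section~\ref{sec:power} treats power, and Section~\ref{sec:ext} treats intersection
hypotheses. The Appendix gives the proofs in full.

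\section{Problem setup and earlier proofs}\label{sec:setup}

\subsection{Setup and notation}

There are $N$ units. The assignment $\Zobs$ is drawn from a known design $P$ with
support $\Zdom\subseteq\{0,1\}^N$. Under assignment $z$, unit $i$ has a nonrandom
outcome $Y_i(z)$ and a known exposure $f_i(z)$. We observe $\Yobs=Y(\Zobs)$, and we
write $y_U$ for the coordinates of a vector $y$ in a set of units $U$. For a set of
exposures $\Fset$, the null hypothesis is
\begin{equation}\label{eq:H0}
\Hf:\quad Y_i(z)=Y_i(z')\quad\text{whenever } f_i(z),f_i(z')\in\Fset .
\end{equation}

\subsection{Bicliques and restricted statistics}

The null exposure graph of \citet{puelz2022} joins unit $i$ to assignment
$z\in\Zdom$ when $f_i(z)\in\Fset$. Let $\Zdom_\Fset$ be the set of assignments with
at least one neighbor.

\begin{definition}[Biclique decomposition]
A biclique is a pair $C=(U,\Zset)$ of nonempty sets of units and assignments with
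$f_i(z)\in\Fset$ for all $i\in U$ and $z\in\Zset$. The units in $U$ are called focal.
A biclique decomposition $\Cset$ is a family of bicliques whose assignment sets
partition $\Zdom_\Fset$.
\end{definition}

\begin{definition}[Restricted statistic]\label{def:stat}
A real-valued statistic $t(z,y;C)$ is restricted on $C=(U,\Zset)$ if, for each
$z\in\Zset$, it depends on $y$ only through $y_U$.
\end{definition}

Definition~\ref{def:stat} follows \citet{yanagi2022}. The original definition also
requires $t$ to depend on $z$ only through $z_U$, so every statistic it allows is
covered here. Throughout, the decomposition and the statistic for each biclique are
fixed in advance. If they are generated with randomness independent of $\Zobs$, we
condition on that randomness.

\subsection{Proofs of conditional validity: A review}\label{sec:review}

\citet{puelz2022} show that outcomes can be imputed within a biclique, express the
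choice of biclique as a conditioning mechanism, and identify the randomization
distribution by Bayes' rule. They then apply the validity theorem of
\citet{basse2019}. The proof of that theorem, adapted from \citet{hennessy2016},
ends with the probability integral transform. That transform produces a uniform
variable only for a continuous distribution, whereas a randomization distribution on
$\Zdom$ has finite support. This is the step at which ties are lost.

\citet{zhang2023} give a correct general treatment. They introduce imputability
mappings, establish invariance of the conditioning set and computability of the
p-value, and prove that the size is at most $\alpha$ for any partition of the
assignments. For equality, \citet{zhang2021} add a second ingredient, the randomized
rejection rule of \citet{lehmann2005}.

\section{The size of biclique tests}\label{sec:test}

\subsection{The test and the main theorem}

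\begin{procedure}\label{proc:test}
Given $\Zobs\in\Zdom_\Fset$:
\begin{enumerate}
\item Take the biclique $C=(U,\Zset)\in\Cset$ with $\Zobs\in\Zset$, and put
$\Tobs=t(\Zobs,\Yobs;C)$.
\item With $r(z)=P(z)/P(\Zset)$ for $z\in\Zset$, compute
\[
p^-=\sum_{z\in\Zset}r(z)\,\Ind{t(z,\Yobs;C)>\Tobs},\qquad
p^+=\sum_{z\in\Zset}r(z)\,\Ind{t(z,\Yobs;C)\ge\Tobs}.
\]
\item Draw an independent $\xi\sim\mathrm{Unif}(0,1)$, and put
$p^\xi=p^-+\xi\,(p^+-p^-)$.
\end{enumerate}
\end{procedure}

The p-value printed in \citet{puelz2022} is $p^-$. We write $P_C$ for probability
conditional on $\Zobs\in\Zset$.

\begin{theorem}\label{thm:main}
Fix a design, a biclique decomposition $\Cset$, and a restricted statistic for each
biclique. Under $\Hf$, for every $C\in\Cset$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
P_C(p^+\le\alpha)\;\le\;P_C(p^\xi\le\alpha)\;=\;\alpha\;<\;P_C(p^-\le\alpha).
\end{equation}
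The same relations hold given only that the test is defined, that is, given
$\Zobs\in\Zdom_\Fset$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, has two steps. The first notes that the
reference distribution is the same whichever assignment in the biclique is observed.
The second lists the possible values of $(p^-,p^+)$ together with their probabilities.

The equality in \eqref{eq:main} is the conclusion of \citet[Theorem~2]{puelz2022},
and it holds in each biclique separately. The last inequality shows that their
formula for the p-value has to change. This is so even if all assignments give
distinct statistics, because $\Zobs$ ties with itself. With $m$ equally likely
assignments and distinct statistics, $p^-$ is uniform on $\{0,1/m,\dots,(m-1)/m\}$,
so the size is $(\lfloor\alpha m\rfloor+1)/m$. The excess is negligible for large $m$,
but not for small $m$.

\begin{example}[Clustered interference]
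Take clusters $\{1,2\}$ and $\{3,4\}$, and treat one unit chosen uniformly at random.
Let $e_j$ be the assignment that treats unit $j$. The exposure is $2$ for the treated
unit, $1$ for its partner and $0$ for the others, and $\Fset=\{0,1\}$. The bicliques
$(\{1,4\},\{e_2,e_3\})$ and $(\{2,3\},\{e_1,e_4\})$ form a decomposition. Let
$Y_i(z)=i$, so that the null holds. Let $t$ be the outcome of the focal unit with
exposure $1$ minus that of the focal unit with exposure $0$. Its values are $\pm3$ in
the first biclique and $\pm1$ in the second. At $\alpha=0.05$, the tests based on
$p^+$, $p^\xi$ and $p^-$ reject with probabilities $0$, $0.05$ and $0.5$.
\end{example}

\subsection{Comparison to related work}

Our first step is the observation in \citet[Proposition~1]{puelz2022}, which we
reprove in one sentence. Our second is the finite case of the randomized probability
integral transform; see \citet{ruschendorf2009} and \citet{gurevich2017} for general
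versions. We claim neither idea as new.

The simplification lies in what is removed. Compared with the routes of
Section~\ref{sec:review}, there is no conditioning mechanism, imputability mapping or
general validity theorem. There is also no separate construction of a critical value
and a boundary rejection probability to reach equality. Since the design is finite,
the quantile functions needed for the general transform do not appear either.

A reader who wants only $P_C(p^+\le\alpha)\le\alpha$ can also combine our first step
with the weighted rank inequality of \citet[Lemma~3]{harrison2012}. That argument is
about as short as ours, and we claim no gain over it for this inequality alone. It
does not give the other relations in \eqref{eq:main}, and in particular not the exact
size that the main theorem asserts.

\section{The power of biclique tests}\label{sec:power}

\citet{puelz2022} study power in an idealized model for a biclique with $n$ units and
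$m$ assignments. Their assumptions are the following.
\begin{enumerate}
\item[(A1)] The reference distribution is the empirical distribution of independent
draws $T_1,\dots,T_m$ from a continuous cdf $F_{0,n}$. The statistic $\Tobs$ is drawn
from the empirical distribution of $m$ independent draws from a continuous cdf $F_{1,n}$.
\item[(A2)] $F_{0,n}(x)=F(x/\sigma_n)$ for a continuous cdf $F$ and some $\sigma_n>0$.
\item[(A3)] $F_{1,n}(x)=F_{0,n}(x-\tau)$ for some $\tau\in\mathbb{R}$.
\end{enumerate}
In this model $p^+=m^{-1}\sum_j\Ind{T_j\ge\Tobs}$, and $p^-$ and $p^\xi$ are defined
accordingly. The marginal cdf of $\Tobs$ is $F_{1,n}$, and we allow any dependence
between $\Tobs$ and $(T_1,\dots,T_m)$. Fix $\alpha\in(0,1)$ and let
$q=F^{-1}(1-\alpha)$, so that $F(q)=1-\alpha$. To obtain a rate we need one more condition.
\begin{enumerate}
\item[(A4)] $F$ is Lipschitz, and is differentiable at $q$ with $F'(q)>0$.
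\end{enumerate}
The proof in \citet[Appendix~E.1]{puelz2022} uses the positive derivative in its
Lemma~2 and the Lipschitz property in its Lemma~5.

\begin{theorem}\label{thm:power}
Let $\phi_{n,m}=\Pr(p\le\alpha)$, where $p$ is any of $p^-,p^\xi,p^+$.
\begin{enumerate}
\item[(a)] Under (A1)--(A3), for all $m\ge1$ and $h>0$,
\[
\phi_{n,m}\ge 1-F(q+h-\tau/\sigma_n)-\exp\big(-2m\{F(q+h)-F(q)\}^2\big).
\]
\item[(b)] Under (A1)--(A4), as $m\to\infty$, uniformly in $n$ and $\tau$,
\[
\phi_{n,m}\ge 1-F(q-\tau/\sigma_n)-O\big(\sqrt{\log m/m}\big).
\]
\item[(c)] Suppose, in addition to (A1)--(A4), that
$\sup_x|F(x)-1/(1+e^{-bx})|\le\epsilon$ and $\sigma_n\le\kappa/\sqrt n$ for constants
$b,\epsilon,\kappa>0$. Then, with $a=b/\kappa$ and $A=\max(e^{bq},1/\epsilon)$,
\[
\phi_{n,m}\ge\frac{1}{1+Ae^{-a\tau\sqrt n}}-\epsilon-O\big(\sqrt{\log m/m}\big).
\]
For $\tau\ge0$ one may take $A=e^{bq}$.
\end{enumerate}
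\end{theorem}

Parts (b) and (c) imply both bounds of \citet[Theorem~3]{puelz2022} under (A4), since
$\sqrt{\log m/m}=O(m^{-1/2+\delta})$ for every $\delta>0$. The proof, in
Appendix~\ref{app:power}, places a threshold slightly above the null quantile. The
test can fail to reject only if $\Tobs$ does not exceed this threshold or too many
reference values do. We therefore need no concentration bound for sample quantiles, no
Dvoretzky--Kiefer--Wolfowitz inequality and no optimization lemma. Intermediate
thresholds are a familiar device in the power analysis of permutation tests
\citep{kim2022,domingo2025}. \citet{yanagi2022} analyze the power of the biclique test
in a different, Gaussian model.

\begin{example}[The rate needs some smoothness]
Let $F(x)=(1+x)/2$ on $[-1,0]$ and $F(x)=(1+x^2)/2$ on $[0,1]$. Take $\alpha=1/2$ and
$\tau=\sigma_n=1$, and let the two samples in (A1) be independent. Then $q=0$ and
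$1-F(q-\tau/\sigma_n)=1$. Put $u=m^{-1/4}$. The event $\Tobs\le u$ has probability
$u/2$. The number of $T_j$ above $u$ is binomial, with mean $(m-\sqrt m)/2$ and
variance $(m-1)/4$. By the central limit theorem it exceeds $m/2$ with probability
tending to $1-\Phi(1)>0.15$, where $\Phi$ is the standard normal cdf. These two events
are independent, and together they force $p^->1/2$. Hence
$\phi_{n,m}\le1-m^{-1/4}/20$ for large $m$. Under (A1)--(A3) alone, the rate
$O(m^{-1/2+\delta})$ thus fails for $\delta<1/4$.
\end{example}

\section{Extension to intersection hypotheses}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses the null hypothesis only to show that
$Y_U(z)$ is constant on $\Zset$. Consider instead $\bigcap_j H_0^{\Fset_j}$, for
disjoint exposure sets $\Fset_j$. Procedure~2 of \citet{puelz2022} builds its
decomposition independently of $\Zobs$. In each of its bicliques $(U,\Zset)$, every
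unit $i\in U$ has all its exposures $f_i(z)$, $z\in\Zset$, in a single set $\Fset_j$,
where $j$ may depend on $i$. Under the intersection hypothesis, $Y_U(z)$ is again
constant on $\Zset$, so \eqref{eq:main} holds with the same proof. This gives their
Theorem~4, with the same correction for ties.

\section{Concluding remarks}

Under the null, the p-value of a biclique test has a distribution that can be written
down, and its size can be read from that distribution. In practice one should report
$p^+$, or $p^\xi$ if exact size is wanted. Our correction concerns the printed formula,
and we make no claim about any software implementation. Theorem~\ref{thm:main} needs no
model for the outcomes. Theorem~\ref{thm:power}, like the result it sharpens, applies
only to the idealized model, in which the reference values are independent.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

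\begin{proof}
Fix $C=(U,\Zset)\in\Cset$. Under $P_C$, the procedure selects $C$, and $\Zobs$ has
distribution $r$.

\medskip
\noindent\underline{1. The reference distribution is fixed.}
Every $i\in U$ has $f_i(z)\in\Fset$ for all $z\in\Zset$, so by \eqref{eq:H0} the
vector $Y_U(z)$ is constant on $\Zset$. Since $t$ is restricted, $t(z,\Yobs;C)$ equals
the nonrandom number $T(z)=t(z,Y(z);C)$ for each $z\in\Zset$. In particular,
$\Tobs=T(\Zobs)$.

\medskip
\noindent\underline{2. Probability equals length.}
Let $s_1>\dots>s_L$ be the distinct values of $T$. Put $c_0=0$ and
$c_\ell=r\{z:T(z)\ge s_\ell\}$, so that $0=c_0<c_1<\dots<c_L=1$. Considering the event
$\Tobs=s_\ell$ gives
\begin{equation}\label{eq:tile}
(p^-,p^+)=(c_{\ell-1},c_\ell)\quad\text{with probability } c_\ell-c_{\ell-1},
\qquad \ell=1,\dots,L.
\end{equation}
Given this event, $p^\xi$ is uniform between $c_{\ell-1}$ and $c_\ell$. So $p^\xi$ has
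density $1$ on each of these intervals, and $P_C(p^\xi\le\alpha)=\alpha$. Now choose
$k$ with $c_{k-1}\le\alpha<c_k$. Summing \eqref{eq:tile} over $\ell\le k-1$ and over
$\ell\le k$ gives
\[
P_C(p^+\le\alpha)=c_{k-1}\le\alpha,\qquad P_C(p^-\le\alpha)=c_k>\alpha .
\]
This proves \eqref{eq:main}. Averaging over $C$ with weights $P(\Zset)/P(\Zdom_\Fset)$
proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

We use one standard inequality \citep[Theorem~1]{hoeffding1963}: if $B$ is the average
of $m$ independent Bernoulli variables, then
$\Pr(B-\mathbb{E}B\ge\eta)\le e^{-2m\eta^2}$ for every $\eta\ge0$.

\begin{proof}
Since $p^-\le p^\xi\le p^+$, it is enough to treat $p=p^+$.

\medskip
\noindent\underline{(a) One threshold.}
Put $s=\sigma_n(q+h)$, $\eta=F(q+h)-F(q)$ and $B=m^{-1}\sum_j\Ind{T_j>s}$. Then
$\mathbb{E}B=1-F(q+h)=\alpha-\eta$. If $\Tobs>s$, then $p^+\le B$. Therefore
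\begin{align*}
1-\phi_{n,m}&\le\Pr(\Tobs\le s)+\Pr(B>\alpha) &&\why{union bound}\\
&\le F(q+h-\tau/\sigma_n)+e^{-2m\eta^2}. &&\why{(A1)--(A3) and Hoeffding}
\end{align*}

\noindent\underline{(b) The rate.}
Let $\lambda$ be a Lipschitz constant for $F$, and take $h=\sqrt{\log m/m}\,/F'(q)$.
For all $m$ beyond a bound that depends only on $F$ and $\alpha$, we have
$\eta\ge F'(q)h/2=\frac12\sqrt{\log m/m}$. Part (a) then gives
\[
\phi_{n,m}\ge1-F(q-\tau/\sigma_n)-\lambda h-m^{-1/2}.
\]

\noindent\underline{(c) The logistic bound.}
If $\tau\ge0$, then $b\tau/\sigma_n\ge a\tau\sqrt n$. For any $A\ge e^{bq}$,
\[
1-F(q-\tau/\sigma_n)\ge\frac{1}{1+e^{bq}e^{-b\tau/\sigma_n}}-\epsilon
\ge\frac{1}{1+Ae^{-a\tau\sqrt n}}-\epsilon ,
\]
and the claim follows from (b). If $\tau<0$ and $A\ge1/\epsilon$, then
$1/(1+Ae^{-a\tau\sqrt n})\le1/A\le\epsilon$, so the claim follows from $\phi_{n,m}\ge0$.
\end{proof}

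\end{document}
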